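# Universal confidence sets for the regression mode by comparison with one level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinotina and Vogel stated a finite-sample bound for the distance from the maximizers of the Nadaraya–Watson estimator to the modes of a regression function. They assume bounded responses, a design density bounded below on the feasible set, bounded second derivatives, a kernel with integrable Fourier transform, and a growth condition. We give a short proof in this setting. It never estimates the error of the regression estimator, and asks only on which side of one fixed level the estimator lies. For nonnegative kernels and bandwidths at most 1, we obtain their theorem with its radius and a smaller error probability. For arbitrary bandwidths and signed kernels, we obtain it with a corrected bias term and show that a correction is necessary.

**1. Introduction.** Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of a pair $(X,Y)$ of real random variables, where $Y$ is bounded and $X$ has density $g$. Write

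$$m(x)=E(Y\mid X=x),\qquad r=mg.$$

The modes of $m$ are its maximizers on a nonempty compact set $\chi\subset\mathbb R$. They are estimated by the maximizers of the Nadaraya–Watson estimator $\hat m=\hat r/\hat g$, where

$$\hat r(x)=\frac1{nh}\sum_{j=1}^nY_jK\Big(\frac{x-X_j}h\Big),\qquad \hat g(x)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{x-X_j}h\Big).$$

Here $K$ is a kernel and $h=h_n>0$ is a deterministic bandwidth. We put $\hat m=0$ where $\hat g=0$.

Kernel estimation of a mode goes back to Parzen [Par62]. Universal confidence sets, which are valid at every sample size, were introduced for optimization problems by Pflug [Pf03] and developed by Vogel [Vog08]. Applications to kernel density estimators are given in [VS17]. Our subject is the main result of Sinotina and Vogel [SV, Theorem 3.7], which provides such sets for the mode of $m$.

Their argument bounds $\sup_\chi|\hat m-m|$ in six lemmas and then applies a general perturbation theorem. The random denominator leads them to split the increments of this supremum into two terms and its mean into four. They also use for $1/\hat g$ a bound that is assumed only for $1/g$.

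For $K\ge0$, the shortest earlier route known to us is the standard identity $g(\hat m-m)=(\hat r-r)-\hat m(\hat g-g)$; see [Bos98] for decompositions of this kind. That route needs uniform control of both $\hat r$ and $\hat g$, a bound on $|\hat m|$, and then the perturbation step. For signed kernels, which [SV] allows, the desired bound on $\sup_\chi|\hat m-m|$ is false (Example A.2).

We dispense with this intermediate goal. To locate the maximizers, it suffices to find a deterministic level $c$ such that $\hat m>c$ at the modes and $\hat m<c$ far from them. Where $\hat g>0$, the sign of $\hat m-c$ is the sign of the ordinary average

$$\hat r(x)-c\,\hat g(x)=\frac1{nh}\sum_{j=1}^n(Y_j-c)K\Big(\frac{x-X_j}h\Big).\tag{1.1}$$

For $K\ge0$, one estimate for (1.1) proves the theorem, with no estimate for $\hat g$ or $|\hat m|$ and no perturbation theorem. For signed kernels, the same estimate is used once more to get $\hat g>0$.

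Clearing a denominator at a fixed level is an old device. It underlies Fieller's intervals for a ratio [Fie54] and the kernel classification rule [DGL96, Chapter 10]. Fixed-level comparisons of $\hat m$ also appear in level set estimation [BMT17]. Our estimate for (1.1) uses Taylor's formula, Parzen's Fourier argument and McDiarmid's inequality, all of which occur in [SV]. The contribution here is the reduction of the theorem to that single estimate.

Section 2 fixes the assumptions, and Section 3 contains the proof. Section 4 treats several modes and is followed by a remark on the bandwidth. The Appendix gives the counterexamples.

**2. Universal confidence sets.** We work under the assumptions of [SV]. For the model they are:

- **(M1)** $|Y|\le C_1$, and $g\ge1/C_g>0$ on $\chi$.
- **(M2)** $r,g\in C^2(\mathbb R)$, with $|r''|\le C_7$ and $|g''|\le C_8$.

For the kernel they are:

- **(K1)** $K$ is even and integrable, $\int K=1$, and $|K|\le C_2$ on $\mathbb R$.
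- **(K2)** The transform $k(u)=\int e^{iuv}K(v)\,dv$ satisfies $C_3:=\int|k|<\infty$. As in [SV], the inversion formula $K(v)=\frac1{2\pi}\int e^{-iuv}k(u)\,du$ holds for every $v$; equivalently, $K$ is continuous.
- **(K3)** $C_6:=\int u^2|K(u)|\,du<\infty$.

The constants are numbered as in [SV], except that $C_6$ denotes $\int u^2K$ there.

By (M1) and (M2), $m$ is continuous on $\chi$ and $|m|\le C_1$ there. Let $M=\max_\chi m$. Denote by $\Psi_0$ and $\Psi_n$ the sets of maximizers of $m$ and $\hat m$ on $\chi$, and put $U_s\Psi_0=\{x:\operatorname{dist}(x,\Psi_0)<s\}$. The growth condition is:

- **(G)** There is a nondecreasing, right-continuous $\mu:[0,\infty)\to[0,\infty)$ with $\mu(0)=0$ such that $m\le M-\mu(s)$ on $\chi\setminus U_s\Psi_0$ for every $s>0$.

For $t>0$ let $\mu^{-1}(t)=\inf\{s:\mu(s)\ge t\}$, with $\inf\emptyset=\infty$. By right-continuity this number is positive, and $\mu(\mu^{-1}(t))\ge t$ if it is finite. Hence

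$$m\le M-t\quad\text{on }\chi\setminus U_{\mu^{-1}(t)}\Psi_0.\tag{2.1}$$

For $\kappa>0$, the convergence rate and the tail function will be

$$\beta_{n,\kappa}=\frac{\kappa}{h\sqrt n}+\frac{C_gC_1C_3}{\pi h\sqrt n}+\frac{h^2C_gC_6(C_7+C_1C_8)}2,\qquad p(\kappa)=\exp\Big(-\frac{\kappa^2}{8C_1^2C_2^2C_g^2}\Big).\tag{2.2}$$

Events involving sets of maximizers will be bounded by inclusion in measurable events, so for them $P$ may be read as outer probability.

We quote one concentration result.

**McDiarmid's inequality** [McD89]. *Let $D$ be a measurable function of $n$ independent random elements. If changing any one argument changes $D$ by at most $d$, then $P(D\ge ED+t)\le\exp(-2t^2/(nd^2))$ for all $t>0$.*

**3. Approximation of the mode.** Fix $n$ and $\kappa>0$, and write $\beta=\beta_{n,\kappa}$.

**Lemma 3.1** *Assume (M1), (M2) and (K1)–(K3). Fix numbers $a,b$ with $|a|\le1$ and $|b|\le C_1$, and put $f=ar+bg$ and $\hat f=a\hat r+b\hat g$. Then, with probability at least $1-p(\kappa)$,*

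$$\sup_\chi|\hat f-f|<\beta/C_g.$$

*On this event, $\hat f(x)$ has the same strict sign as $f(x)$ at every $x\in\chi$ with $|f(x)|\ge\beta/C_g$.*

*Proof.* With $W_j=aY_j+b$ we have $|W_j|\le2C_1$ and

$$\hat f(x)=\frac1{nh}\sum_{j=1}^nW_jK\Big(\frac{x-X_j}h\Big),\qquad E\hat f(x)=\int K(u)f(x-hu)\,du.$$

Since $\int K=1$, $\int uK=0$ and $|f''|\le C_7+C_1C_8$, Taylor's formula gives

$$|E\hat f-f|\le\tfrac12h^2C_6(C_7+C_1C_8).\tag{3.1}$$

Put $D=\sup_\chi|\hat f-E\hat f|$. By (K2),

$$\hat f(x)=\frac1{2\pi h}\int e^{-iux/h}k(u)T(u)\,du,\qquad T(u)=\frac1n\sum_{j=1}^nW_je^{iuX_j/h}.$$

Independence gives $E|T(u)-ET(u)|^2\le4C_1^2/n$. By Fubini's theorem and the Cauchy–Schwarz inequality,

$$ED\le\frac1{2\pi h}\int|k(u)|\,E|T(u)-ET(u)|\,du\le\frac{C_1C_3}{\pi h\sqrt n}.\tag{3.2}$$

Changing one observation changes $D$ by at most $4C_1C_2/(nh)$. By McDiarmid's inequality, with probability at least $1-p(\kappa)$,

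$$D-ED<\frac{\kappa}{C_gh\sqrt n}.\tag{3.3}$$

The right-hand sides of (3.1)–(3.3) add up to $\beta/C_g$. □

**Theorem 3.2 (Inner approximation)** *Assume (M1), (M2), (K1)–(K3) and (G). Then for all $n\ge1$, $h>0$ and $\kappa>0$,*

$$P\big(\Psi_n\setminus U_{\mu^{-1}(2\beta_{n,\kappa})}\Psi_0\ne\emptyset\big)\le2p(\kappa).$$

*If $K\ge0$, the bound is $p(\kappa)$.*

*Proof.* Let $F=\{x\in\chi:m(x)\le M-2\beta\}$. By (2.1), it suffices to bound the probability that $\Psi_n$ meets $F$. We may assume $F\ne\emptyset$. Since $|m|\le C_1$, we then have $\beta\le C_1$, and the level $c=M-\beta$ satisfies $|c|\le C_1$.

The function $r-cg=g(m-c)$ is at least $\beta/C_g$ on $\Psi_0$ and at most $-\beta/C_g$ on $F$. The function $C_1g$ is at least $\beta/C_g$ on $\chi$. Apply Lemma 3.1 to these two functions. With probability at least $1-2p(\kappa)$,

$$\hat r-c\hat g>0\ \text{ on }\Psi_0,\qquad \hat r-c\hat g<0\ \text{ on }F,\qquad \hat g>0\ \text{ on }\chi.$$

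Then $\hat m>c$ on $\Psi_0$ and $\hat m<c$ on $F$, so no point of $F$ maximizes $\hat m$.

If $K\ge0$, then by (1.1) we have $\hat g>0$ wherever $\hat r-c\hat g\ne0$. The application of the lemma to $C_1g$ is then unnecessary. □

In particular, suppose that the mode is unique. With probability at least $1-2p(\kappa)$, every interval of radius $\mu^{-1}(2\beta_{n,\kappa})$ centred at a maximizer of $\hat m$ covers it.

Theorem 3.7 of [SV] asserts the bound $4p(\kappa)$ for the radius $\mu^{-1}(2\beta^*_{n,\kappa})$, where

$$\beta^*_{n,\kappa}=\frac{\kappa}{h_n\sqrt n}+\frac{C_gC_1C_3}{\pi h_n\sqrt n}+\frac{h_nC_g(C_7+C_1C_8)}2\int u^2K(u)\,du.$$

The event considered there also requires the neighborhood of $\Psi_0$ to lie in the feasible set, which only makes the event smaller.

**Corollary 3.3 (The theorem of Sinotina and Vogel)** *Assume (M1), (M2), (K1)–(K3), (G) and, for all $n$,*

$$h_n\int u^2|K(u)|\,du\le\int u^2K(u)\,du.\tag{3.4}$$

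*For $K\ge0$ this means $h_n\le1$. Then for all $\kappa>0$,*

$$\sup_nP\big(\Psi_n\setminus U_{\mu^{-1}(2\beta^*_{n,\kappa})}\Psi_0\ne\emptyset\big)\le2p(\kappa).$$

*Proof.* Condition (3.4) gives $\beta_{n,\kappa}\le\beta^*_{n,\kappa}$, and $\mu^{-1}$ is nondecreasing. □

Condition (3.4) is not stated in [SV], but their assertion is false if it is omitted (Example A.1). Theorem 3.2, with the bias term of (2.2), needs no such condition.

**4. Approximation of several modes.** When $\Psi_0$ has several points, $\Psi_n$ need not come close to each of them. Following [SV], we cover $\Psi_0$ by a set of approximate maximizers. Put

$$\tilde m=\max\{-C_1,\min\{C_1,\hat m\}\},\qquad \Psi^r_{n,\kappa}=\{x\in\chi:\tilde m(x)\ge\sup_\chi\tilde m-2\beta_{n,\kappa}\}.$$

For $K\ge0$ we have $\tilde m=\hat m$. For signed kernels the truncation cannot be dropped (Example A.2). The following counterpart of [SV, Theorem 4.1] uses two levels instead of one.

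**Theorem 4.1 (Outer approximation)** *Assume (M1), (M2) and (K1)–(K3). Then for all $n\ge1$, $h>0$ and $\kappa>0$,*

$$P(\Psi_0\setminus\Psi^r_{n,\kappa}\ne\emptyset)\le3p(\kappa).$$

*Proof.* Write $\beta=\beta_{n,\kappa}$. If $\beta>C_1$, then $\Psi^r_{n,\kappa}=\chi$. Otherwise apply Lemma 3.1 to $C_1g$, and to $r-cg$ for each $c\in\{M-\beta,M+\beta\}$ that lies in $[-C_1,C_1]$. With probability at least $1-3p(\kappa)$, we get $\hat g>0$ on $\chi$ and

$$\tilde m\ge M-\beta\ \text{ on }\Psi_0,\qquad \tilde m\le M+\beta\ \text{ on }\chi.$$

Indeed, for a level $c$ in $[-C_1,C_1]$, the sign of $\hat r-c\hat g$ gives the inequality for $\hat m$, and truncation preserves it. For a level outside this interval, the inequality follows from $|\tilde m|\le C_1$. The two inequalities imply $\Psi_0\subset\Psi^r_{n,\kappa}$. □

**Choice of the bandwidth.** The rate (2.2) has the form $A/(h\sqrt n)+Bh^2$, with $A=\kappa+C_gC_1C_3/\pi$ and $B=C_gC_6(C_7+C_1C_8)/2$. Its minimizer and minimum are

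$$h=\Big(\frac{A}{2B\sqrt n}\Big)^{1/3},\qquad \beta_{n,\kappa}=3\Big(\frac{A^2B}{4n}\Big)^{1/3}.$$

For $K\ge0$, the minimum of $\beta^*_{n,\kappa}$ is of order $n^{-1/4}$. The gain comes only from the usual $h^2$ bias, and we do not claim that the rate is optimal.

**Appendix.** The two examples justify the differences between our statements and those of [SV]. The proofs above do not depend on them.

Both use the following model. Let $Z$ have a smooth, compactly supported density that is a positive constant on $[-1,1]$. Let $\varepsilon$ be independent of $Z$ and uniform on $[-3,3]$. For $\lambda>0$ put

$$X=\lambda Z,\qquad Y=Z^5-Z^2+\varepsilon,\qquad \chi=[-\lambda/2,\lambda/2],\qquad h=\lambda/2.$$

Then $m(\lambda z)=z^5-z^2\le-z^2/2$ for $|z|\le1/2$. Thus $\Psi_0=\{0\}$, and (G) holds with $\mu(s)=s^2/(2\lambda^2)$. Conditions (M1) and (M2) also hold.

Let $L$ be a smooth even probability density supported in $[-1,1]$, and put $L^*(u)=(8L(2u)-L(u))/3$. Both kernels satisfy (K1)–(K3) and have nonzero fourth moment. Moreover $\int u^2L^*=0$, so $L^*$ takes both signs.

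**Example A.1 (Condition (3.4) cannot be omitted).** Let $K$ be $L$ or $L^*$, and let $n\to\infty$ with $\lambda$ fixed. By (3.2), $\hat r$ and $\hat g$ converge to their means uniformly on $\chi$ in probability. Hence $\hat m(\lambda z)$ converges in the same sense, for $|z|\le1/2$, to

$$q(z)=\int K(u)\big[(z-u/2)^5-(z-u/2)^2\big]\,du.$$

Since $q'(0)=\frac5{16}\int u^4K\ne0$, there is a $\delta\in(0,1/2)$, independent of $\lambda$, with $\max_{|z|\le\delta}q<\max_{|z|\le1/2}q$. With probability tending to 1, the set $\Psi_n$ is therefore nonempty and disjoint from $(-\delta\lambda,\delta\lambda)$.

The radius asserted in [SV] is $2\lambda(\beta^*_{n,\kappa})^{1/2}$. Here $C_1$ is independent of $\lambda$, $C_g$ is proportional to $\lambda$, and $C_7,C_8$ are proportional to $\lambda^{-3}$. So for each fixed $\kappa$,

$$\beta^*_{n,\kappa}\longrightarrow\frac{C}{\lambda}\int u^2K(u)\,du,$$

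with $C$ independent of $\lambda$ and $\kappa$.

Take either $K=L$ and $\lambda$ large, or $K=L^*$ and $\lambda=1$. In both cases the radius is eventually less than $\delta\lambda$. The neighborhood of $\Psi_0$ then lies in $\chi$, and the failure probability tends to 1. This contradicts the bound $4p(\kappa)$ for large $\kappa$. That bound is asserted for every $n$, so letting $h_n$ decrease to zero after an offending sample size does not restore it.

**Example A.2 (Signed kernels can produce poles).** Take $K=L^*$, $\lambda=1$ and $n=2$, and write $K_j(x)=K((x-X_j)/h)$. Let $u_+$ be the right endpoint of a component of $\{K>0\}$, and let $u_-$ be the left endpoint of a component of $\{K<0\}$.

For small $\eta>0$, consider the positions $X_1=\eta-hu_+$ and $X_2=-hu_-$, both in $(-1,1)$. On $(0,\eta)$ we have $K_1>0>K_2$. The sum $K_1+K_2$ is positive near $0$ and negative near $\eta$. So there is a closed interval $I\subset(0,\eta)\subset\chi$ on which $K_1>0>K_2$ and at whose endpoints $\hat g$ has opposite signs.

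These strict inequalities persist under small changes of $X_1$ and $X_2$. With positive probability, they therefore hold together with $Y_1>0>Y_2$. On that event $\hat r>0$ on $I$ while $\hat g$ changes sign, so $\sup_\chi\hat m=\infty$.

The probability of this event does not depend on $\kappa$. Thus the bound on $\sup_\chi|\hat m-m|$ in [SV, Lemma 3.6] fails for large $\kappa$, whatever finite bias term is used. On the same event, the relaxed set formed with the untruncated $\hat m$ is empty.

**References**

[BMT17] O. Bobrowski, S. Mukherjee, J. E. Taylor, Topological consistency via kernel estimation, *Bernoulli* 23 (2017), 288–328.

[Bos98] D. Bosq, *Nonparametric Statistics for Stochastic Processes*, 2nd ed., Springer, 1998.

[DGL96] L. Devroye, L. Györfi, G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.

[Fie54] E. C. Fieller, Some problems in interval estimation, *J. Roy. Statist. Soc. B* 16 (1954), 175–185.

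[McD89] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics 1989*, Cambridge University Press, 148–188.

[Par62] E. Parzen, On estimation of a probability density function and mode, *Ann. Math. Statist.* 33 (1962), 1065–1076.

[Pf03] G. Ch. Pflug, Stochastic optimization and statistical inference, in *Stochastic Programming* (A. Ruszczyński, A. Shapiro, eds.), Elsevier, 2003.

[SV] T. Sinotina, S. Vogel, *Universal confidence sets for the mode of a regression function*, preprint, TU Ilmenau, db-thueringen.de/receive/dbt_mods_00014876. All numbering and comments above refer to this preprint version.

[Vog08] S. Vogel, Universal confidence sets for solutions of optimization problems, *SIAM J. Optim.* 19 (2008), 1467–1488.

[VS17] S. Vogel, S. Seeger, *Confidence sets in decision problems with kernel density estimators*, Preprint M 17/13, TU Ilmenau, 2017.
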